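# Hierarchical Contextual Bandits with a Resource Constraint under Arbitrary Arrival Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender with a limited number of impressions must decide whom to serve while it is still learning what users are worth. The regret theorem for HATCH (Yang, Li, Qin and Ye, 2020) assumes that the distribution of user classes never drifts. We remove this assumption. The $J$ classes may arrive in any order, and the learner needs only a forecast of the total size of each class.

Let $B$ be the budget, $d$ the feature dimension, and $F_j(t)$ the fraction of class $j$ that has arrived by round $t$. We show that the difficulty of an order is measured by

$$\Psi=\max_t\ \Big(\max_jF_j(t)\Big)\min\Big\{B,\ \sqrt{dB\textstyle\sum_j1/F_j(t)}\Big\}.$$

Our algorithm has regret $\tilde O(\Psi)$ when the order is known and $\tilde O(\sqrt J\,\Psi)$ when it is not, plus a term for forecast error. Conversely, every order forces regret $\tilde\Omega(\Psi)$ when $B$ is at least logarithmic and each class, as well as the traffic in excess of the budget, has size $\Omega(B)$. In particular, regret $\tilde O(\sqrt{JdB})$ remains possible when some classes lag quadratically behind others. No reward gap is assumed, and there is no boundary case.

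## 1 Introduction

In a contextual bandit, an agent observes a user, plays an arm, and sees the reward of that arm only. In recommendation and advertising each play also uses up an impression. The agent must therefore choose both the users and the arms.

Yang, Li, Qin and Ye [1] address this problem with a two-level method, HATCH. The upper level divides the budget among user classes with the adaptive linear program of [2]. The lower level runs a linear bandit within each class. Their Theorem 1 states a bound of $\tilde O(\sqrt B)$ plus terms that depend on the gaps between class rewards, with an additional $\sqrt T$ at boundary budgets.

That theorem rests on their Assumption 1, under which the class distribution is the same in every round. Real traffic varies, since one class may come mostly in the morning and another in the evening. Even with accurate daily totals, the agent must then decide how much to spend on the morning class before it knows the value of the evening class.

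We quantify the cost of this difficulty for each arrival order. Our method, LATCH (Layered Allocation Timed by Class Histories), measures time separately in each class, by the fraction of that class which has arrived. On these clocks the problem is stationary, and drift appears as a delay in information. Our contributions are the following.

- We prove a regret bound for every order of the classes (Theorem 1). The context distributions are unknown, the class totals may be misspecified, and the benchmark selects individual users in hindsight.
- We prove a lower bound for each individual order (Theorem 2). In the regime stated in the abstract, it matches the known-order upper bound up to logarithms in $B$, $d$, $J$ and the order.
- We obtain regret $\tilde O(\sqrt{JdB})$ for a large family of unknown time-varying class distributions, which includes the stationary setting of [1] (Corollary 1).

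Section 2 reviews earlier work and gives the model. Section 3 describes the method, Section 4 analyses it, and Section 5 evaluates the bounds on examples. Section 6 contains the remaining proofs, and Section 7 concludes.

## 2 Related Work & Preliminaries

### 2.1 Multi-armed and contextual bandits

We use several known techniques. Selecting samples without looking at their rewards gives fixed-design confidence intervals [3, 4]. Sampling when uncertainty is large relative to an estimated margin comes from selective sampling [5]. Exploring in inverse proportion to an estimated gap goes back to [6]. The induction that compares estimated and true policy regret follows [7, 8]. Our lower bound uses moment-matched priors, as in [9, 10].

We also use the elliptical potential lemma [11, Lemma 11]. If $\|\varphi_s\|\le1$, $V_0=I/d$ and $V_s=V_{s-1}+\varphi_s\varphi_s^\top$, then

$$\sum_{s=1}^n\min\{1,\varphi_s^\top V_{s-1}^{-1}\varphi_s\}\le2d\ln(1+n).\tag{1}$$

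### 2.2 Contextual bandits with user classes

There are $T$ rounds, $J$ classes and $K$ arms.

- Each round is empty or brings one user. The sequence of classes, called the *order*, is arbitrary but fixed in advance. A random order drawn beforehand is handled by conditioning.
- Users are independent, and identically distributed within each class. A user of class $j$ has a context $x$ with unknown law $P_j$. The context reveals the class and features $\varphi(x,a)\in\mathbb R^d$ of norm at most 1.
- Serving the user with arm $a$ costs one unit. The reward has mean $f(x,a)=\varphi(x,a)^\top\theta_j\in[-1,1]$ and is 1-sub-Gaussian given $x$. The vector $\theta_j$ is unknown, and $\|\theta_j\|\le\sqrt d$.
- Skipping the user is free and gives no reward or feedback.

The model of [1] has a parameter $\theta_{j,a}\in\mathbb R^{d_0}$ for each class and arm. Stacking these parameters gives a special case of ours with $d=Kd_0$.

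Throughout, $L=\ln(8JKdT)$, and $\tilde O$ and $\tilde\Omega$ hide powers of $L$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.3 Bandit problems with resource constraints

Bandits with knapsacks were introduced in [12]. For i.i.d. contexts, square-root regret is known for linear models [13] and through regression oracles [14, 15]. Small budgets are studied in [16]. Polylogarithmic bounds hold for finitely many contexts under non-degeneracy [2, 17].

For fully adversarial inputs, the choice between spending and saving rules out sublinear regret [18]. Positive results use weaker benchmarks [15, 19] or allow the budget to be violated [20]. Lyu and Cheung [21] allow the volume of demand to vary, given predictions of its total.

Two works are closest to ours. Zhang, Qin and Chou [22] also assume known class totals, unknown time-varying arrival rates and bandit feedback. They obtain square-root regret for near-stationary arrivals and a constant competitive ratio otherwise. Feng, Jiang and Wang [23] study drifting types when a reward is visible before the request is accepted. When historical data record only types, they prove a linear worst-case lower bound, and they obtain sublinear regret if every type keeps arriving often enough.

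Both works allow several resources, while we keep the single unit-cost resource of [1]. We know of no earlier result that determines the regret as a function of the arrival order.

## 3 Method

The learner may serve at most $B$ users, where $B$ is an integer and $2\le B\le T$. It is given forecasts $n_j>0$ of the class totals, with $\sum_jn_j\le T$. In [1], $n_j=T\phi_j$, where $\phi$ is the class distribution.

Let $U(T,B)$ be the learner's expected reward. The benchmark and the regret are

$$U^*(T,B)=\mathbb E\max_{|S|\le B}\sum_{t\in S}\max_af(x_t,a),\qquad R(T,B)=U^*(T,B)-U(T,B).$$

This benchmark dominates every online policy that knows the model.

LATCH takes weights $w_j>0$ with $\sum_jw_j\le1$, and the default is $w_j=1/J$. To break ties, it attaches an independent $\xi\sim\mathrm{Unif}[0,1]$ to each user. We regard $\xi$ as part of the context.

### 3.1 Resource allocation level

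#### 3.1.1 Layers

Put $M=\lceil\log_2B\rceil\le2L$ and

$$\mu_j=n_j/B,\qquad m_k=2^{k-M-1}B\quad(0\le k\le M),\qquad h_{j,k}=\lfloor\mu_jm_k/2\rfloor .$$

Then $m_1\le1$ and $\sum_{k=1}^Mm_k=B-m_1$.

The users of class $j$, in order of arrival, are cut into *blocks* $(j,1),\dots,(j,M)$. Block $(j,k)$ has two halves of $h_{j,k}$ users each. Any later users are skipped. The blocks with index $k$ form *layer* $k$, which is a scaled copy of the whole problem with budget $m_k$. Different classes may be in different layers at the same time.

Layer $k$ *opens* when a user of some layer $k'\ge k$ first arrives. At that moment, let $c_j=c_j(k)$ be the largest $c\in\{0,\dots,k-1\}$ such that all users of blocks $(j,1),\dots,(j,c)$ have been processed. Define

$$\varepsilon_k=\min\Big\{1,\ C_0\max_j\sqrt{\frac{dL^4}{w_jm_{c_j}}}\Big\},\tag{2}$$

where $C_0$ is a large absolute constant. The numbers $c_j(k)$ and $\varepsilon_k$ are determined by the order, and $\varepsilon_k$ is nonincreasing in $k$. We call the layer *blind* if $\varepsilon_k=1$.

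#### 3.1.2 Prices and quotas

Suppose layer $k$ is not blind, and write $\varepsilon=\varepsilon_k$. Each block produces an estimate $\hat f_{j,k}$ with values in $[-1,1]$ (Section 3.2). Let $g_k$ equal $\hat f_{j,c_j}$ on class $j$. A *greedy* arm maximizes $g_k(x,\cdot)$, and the *score* of a user is

$$y(x)=\max_ag_k(x,a)+\varepsilon\xi .$$

A price $\lambda\in[0,2]$ divides each class into *cells*. The *core* is $\{y\ge\lambda\}$, and for $i\ge0$, *band* $i$ is

$$\{2^i\varepsilon<\lambda-y+\varepsilon\le2^{i+1}\varepsilon\}.$$

Since $\varepsilon\ge B^{-1/2}$, there are at most $2L$ bands.

Let $\hat P_j$ be the empirical law of the contexts in the second half of block $(j,c_j)$, with $\hat P_j=0$ if that block is empty. Define the caps, quotas and planned spending by

$$Q_{j,i}=\frac{w_jm_k}{2^iL},\qquad q_{j,i}=\min\{h_{j,k}\hat P_j(\text{band }i),\,Q_{j,i}\},$$

$$s(\lambda)=\sum_j\Big(2h_{j,k}\hat P_j(\text{core})+\sum_iq_{j,i}\Big).$$

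If $s(0)\le m_k$, set $\lambda_k=0$. Otherwise let $\lambda_k$ minimize $|s(\lambda)-m_k|$ over $[0,2]$. Learning prices on a doubling schedule is standard in online allocation [24, 25]. Here the price also pays for the exploration quotas.

The cells and quotas of the layer are those at price $\lambda_k$. The *gap* of an arm is

$$\gamma_k(x,a)=\max\{y(x),\lambda_k\}-g_k(x,a)+\varepsilon_k\ \ge\ \varepsilon_k .\tag{3}$$

A blind layer has no core and no bands, and there we put $\gamma_k\equiv1$.

### 3.2 Personalized recommendation level

Block $(j,k)$ has an exploration allowance $A_{j,k}=w_jm_k\varepsilon_k/L$ and its own matrix $V$, initially $I/d$. Define

$$\omega(x,a)=\min\{1,\varphi(x,a)^\top V^{-1}\varphi(x,a)\},\qquad W(x)=\max_a\Big(\omega(x,a)-\frac{2dL}{A_{j,k}}\gamma_k(x,a)\Big)_+ .\tag{4}$$

**Algorithm 1: LATCH.** While budget remains, process each user $x$ of block $(j,k)$ as follows.

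1. Open any unopened layers up to $k$, in increasing order.
2. If the user is in the first half and $W(x)>0$, *explore*: play an arm attaining $W(x)$ and add its $\varphi\varphi^\top$ to $V$.
3. Otherwise, if the user is in the core, play the greedy arm.
4. Otherwise, suppose the user is in the second half and in band $i$, and the block has served fewer than $\lfloor q_{j,i}\rfloor$ users of that band. Then *fill*: play the greedy arm.
5. Otherwise, skip.

The estimate $\hat f_{j,k}(x,a)$ is $\varphi(x,a)^\top V^{-1}\sum_s\varphi_sr_s$, clipped to $[-1,1]$. Here $V$ is the block's final matrix, and the sum runs over its exploratory features and rewards.

The filling step makes spending predictable. Budget reserved for exploring a late class cannot be returned to a class that has already left, so the quota is used even if little exploration is needed.

### 3.3 Two properties of the method

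We analyse an *ideal run*. It ignores the budget limit, and after round $T$ it receives fictitious independent users who complete all blocks. A layer that has still not opened is deemed to open at the end. LATCH agrees with this run until its budget is exhausted.

Let $\mathcal F_k$ be generated by the contexts and reward vectors of all users in layers $1,\dots,k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. The plan of layer $k$ is $\mathcal F_{k-1}$-measurable, and its users are independent of $\mathcal F_{k-1}$. Let $S_k$ be the number of plays in layer $k$, and let $Y_k$ be the sum of their mean rewards.

**Lemma 1.** *Consider block $(j,k)$, and let $\omega_{j,k}$ and $W_{j,k}$ be the functions in (4) for its final matrix. Statement (a) always holds. Each of (b) and (c) fails with probability at most $e^{-5L}$.*

*(a) The gaps of the exploratory plays sum to at most $A_{j,k}$.*

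*(b) $\mu_j\int W_{j,k}\,dP_j\le56\,dL/m_k$.*

*(c) With $\beta=2+4\sqrt L$,*

$$\int\max_a\big(|\hat f_{j,k}-f|-\beta\sqrt{\omega_{j,k}}\big)_+\,dP_j\le T^{-2}.$$

**Lemma 2.** *On an event in $\mathcal F_{k-1}$ of probability at least $1-Je^{-5L}$,*

$$\mathbb E_k(S_k-m_k)_+\le m_k\varepsilon_k .$$

*On the same event, if the layer is not blind and $\lambda_k>0$, then $\mathbb E_kS_k\ge(1-\varepsilon_k)m_k$.*

Both lemmas are proved in Section 6.

## 4 Regret Analysis of LATCH

Let $N_j(t)$ be the number of users of class $j$ in rounds $1,\dots,t$. Put

$$F_j(t)=\min\Big\{1,\frac{N_j(t)+1}{n_j}\Big\},\qquad \bar F(t)=\max_jF_j(t)\ \ (t<T),\qquad\bar F(T)=1 .$$

The convention at $T$ changes nothing when the forecasts are exact. Define

$$\Psi(b)=\max_{1\le t\le T}\bar F(t)\min\Big\{b,\sqrt{db\textstyle\sum_j1/F_j(t)}\Big\},$$

$$\Psi_w=\max_{1\le t\le T}\bar F(t)\min\Big\{B,\max_j\sqrt{\frac{dB}{w_jF_j(t)}}\Big\}.$$

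The forecast error is

$$\Gamma=\max\Big\{\sum_jb_j\Big|\frac{N_j(T)}{n_j}-1\Big|:\ 0\le b_j\le n_j,\ \sum_jb_j\le B\Big\}.$$

It is zero for exact forecasts and never exceeds $B$ times the largest relative error.

**Theorem 1.** *For every order and every instance, LATCH satisfies*

$$R(T,B)\le C\,(L^3\,\Psi_w+\Gamma).$$

*In particular:*

1. **(Unknown order.)** *With $w_j=1/J$, we have $R(T,B)\le C(L^3\sqrt J\,\Psi(B)+\Gamma)$.*
2. **(Known order.)** *With weights computed from the order, we have $R(T,B)\le C(L^{7/2}\,\Psi(B)+\Gamma)$.*

**Theorem 2.** *Let $d\ge2$, and fix any order with $N_j(T)=n_j$ for all $j$. Put*

$$B_0=\min\Big\{B,\ \sum_jn_j-B,\ \min_jn_j\Big\},$$

*and suppose $B_0\ge C_1\sqrt{BL}$ for a large absolute constant $C_1$. Then for every algorithm, even one that knows the order and the laws $P_j$, there is an instance with*

$$R(T,B)\ \ge\ \frac{\Psi(B_0)}{CL^{3/2}}\ \ge\ \frac{B_0}{B}\cdot\frac{\Psi(B)}{CL^{3/2}} .$$

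Thus, when $B_0=\Omega(B)$ and $B/L$ is large, the minimax regret of each order is $\Psi(B)$ up to logarithms. The condition $B_0=\Omega(B)$ holds in the regime of [1], where $B/T\in(0,1)$ and $\phi$ are fixed. It also holds for every $B\le\frac12\min_jn_j$.

We prove Theorem 1 in three steps. A *policy* $\pi$ assigns to each context a sub-probability vector over the arms. Write

$$\langle\pi,\psi\rangle=\sum_j\mu_j\int\sum_a\pi(a|x)\,\psi(x,a)\,dP_j(x).$$

Call $\pi$ *feasible* if $\langle\pi,1\rangle\le1$. Let $v^*\in[0,1]$ be the largest value of $\langle\pi,f\rangle$ over feasible policies. It is attained by a threshold policy $\pi^*$. Put $\mathrm{Reg}(\pi)=v^*-\langle\pi,f\rangle$.

*Step 1: Decomposition of the regret.* We claim that

$$R(T,B)\le\Big(Bv^*-\mathbb E\sum_kY_k\Big)+\sum_k\mathbb E(S_k-m_k)_++\Gamma+\mathbb E[\text{number of fictitious plays}].\tag{5}$$

Every play of the ideal run that LATCH omits is fictitious or exceeds the budget, and its mean is at most 1. It therefore suffices to show that $U^*\le Bv^*+\Gamma$.

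Write $N_j=N_j(T)$ and pick a user of class $j$ uniformly. Let $\pi^\circ(a|x)$ be the probability that the hindsight solution gives this user arm $a$, given that its context is $x$. Let $p_j$ be the probability that the user is served. Then $\sum_jN_jp_j\le B$.

The policy equal to $\min\{1,N_j/n_j\}\pi^\circ$ on class $j$ is feasible. Hence $Bv^*\ge U^*-\sum_j(N_j-n_j)_+p_j$. The last sum is at most $\Gamma$, as we see by taking $b_j=n_jp_j\mathbf 1\{N_j>n_j\}$. This proves (5).

*Step 2: The cost of one layer.* Let $\mathcal G_k\in\mathcal F_{k-1}$ be the event that Lemma 1 holds for all blocks of layers below $k$ and Lemma 2 holds for all layers up to $k$. Its complement has probability at most $6JLe^{-5L}\le e^{-3L}$. The next lemma is proved in Section 6.

**Lemma 3.** *On $\mathcal G_k$, every feasible $\pi$ satisfies*

$$\langle\pi,\gamma_k\rangle\le2\,\mathrm{Reg}(\pi)+18\varepsilon_k,\tag{6}$$

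*and $\mathbb E_kY_k\ge m_k(v^*-37\varepsilon_k)$.*

Since $|Y_k|$, $S_k$ and $m_k$ are at most $T$, the failure events contribute at most 1 in total. The first two terms of (5) therefore sum to at most $38\sum_km_k\varepsilon_k+2$. Also, $\mathbb E\sum_kS_k\le3B$.

For the last term of (5), let $e_j\le n_j$ be the expected number of plays in class $j$, and put $\delta_j=(1-N_j/n_j)_+$. We claim that class $j$ has at most $8\delta_je_j$ fictitious plays in expectation. This is clear if $\delta_j\ge1/8$ or if all its blocks are empty.

Otherwise $h_{j,M}=\lfloor n_j/4\rfloor\ge n_j/8$. The fictitious users, of whom there are at most $\delta_jn_j$, then form the end of the second half of block $(j,M)$. Within a second half, the probability of being served is nonincreasing, because a filled quota stays filled. The expected number of fictitious plays is thus at most $(\delta_jn_j/h_{j,M})e_j\le8\delta_je_j$.

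Taking $b_j=e_j/3$ bounds the total by $24\Gamma$. Hence

$$R(T,B)\le38\sum_{k=1}^Mm_k\varepsilon_k+25\Gamma+2 .\tag{7}$$

*Step 3: From layers to the arrival order.* Fix $k\ge2$. Let $t$ be the opening time of layer $k$, or $T$ if it opens later. We first show that

$$m_k\le2B\bar F(t).\tag{8}$$

This is clear if $t=T$. Otherwise, the user who opens the layer belongs to a block $(j,k')$ with $k'\ge k$. Then $N_j(t)+1\ge2h_{j,k'-1}+2\ge\mu_jm_k/2$, which gives (8).

Now consider any class $j$. If $c_j<k-1$, then some user of the first $c_j+1$ blocks has not arrived by time $t$. Therefore

$$N_j(t)+1\le\sum_{l=1}^{c_j+1}2h_{j,l}\le4\mu_jm_{c_j},$$

so $m_{c_j}\ge BF_j(t)/4$. If instead $c_j=k-1$, then $m_k/\sqrt{m_{c_j}}=\sqrt{2m_k}$. In both cases, (8) and $F_j\le\bar F$ give

$$m_k/\sqrt{m_{c_j}}\le4\bar F(t)\sqrt{B/F_j(t)} .$$

By (2) and (8), $m_k\varepsilon_k\le4C_0L^2\Psi_w$. Since $m_1\le1\le\Psi_w$ and $M\le2L$, the main bound follows from (7).

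Part 1 follows from $\max_j1/F_j\le\sum_j1/F_j$.

For part 2, note that $\bar F$ is nondecreasing with values in $[1/T,1]$. It visits at most $2L$ ranges $(2^{-i-1},2^{-i}]$. Let $t_i$ be the first round in each visited range, and set

$$w_j=\frac1{2L}\sum_i\frac{1/F_j(t_i)}{\sum_l1/F_l(t_i)} .$$

For $t$ in range $i$, we have $\bar F(t)\le2\bar F(t_i)$ and $1/(w_jF_j(t))\le2L\sum_l1/F_l(t_i)$. Thus $\Psi_w\le2\sqrt{2L}\,\Psi(B)$. ∎

## 5 Examples

### 5.1 Time-varying class distributions

**Corollary 1.** *Suppose the classes are drawn independently, with unknown law $\phi^{(t)}$ in round $t$. Suppose the totals $n_j=\sum_t\phi^{(t)}_j>0$ are known. Put $G_j(t)=\sum_{s\le t}\phi_j^{(s)}/n_j$, and assume that*

$$\max_jG_j(t)^2\le\kappa\min_jG_j(t)\quad\text{for all }t.$$

*Skip the classes with $n_j<\sqrt{B/J}$, and run LATCH with $w_j=1/J$ on the rest. Then, without knowledge of $\kappa$,*

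$$R(T,B)\le CL^4\sqrt{\kappa JdB}.$$

Stationary arrivals have $\kappa=1$. In the model of [1], the regret is therefore $\tilde O(\sqrt{JKd_0B})$ for every budget and every $\phi$, with no gap parameter and no boundary term. If each class probability stays within a factor $\alpha$ of its time average, one may take $\kappa=\alpha^2$.

Our power of the logarithm is larger than the one stated in [1], but that statement has to be read against a benchmark that allocates by class. To see this, take one class whose contexts have mean reward 0 or 1 with equal probability, and let $B=T/2$. HATCH decides whether to serve without regard to the context, so it earns at most $B/2$. Our benchmark is $U^*=B-O(\sqrt B)$.

### 5.2 Two classes with a lag

Let $J=2$, with exact totals $n_1=n_2\ge B\ge d\ge2$ and $B\ge C_1^2L$. Theorems 1 and 2 give the following rates up to logarithms, whether or not the order is known.

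| Arrival order | Minimax regret |
|---|---|
| $F_2\asymp\max\{F_1^p,1/n_2\}$ with $1\le p\le2$ | $\sqrt{dB}$ |
| $F_2\asymp\max\{F_1^p,1/n_2\}$ with fixed $p>2$ | $d^{1/p}B^{1-1/p}$ |
| Class 2 arrives $\kappa$ times more slowly until class 1 ends | $\min\{B,\sqrt{\kappa dB}\}$ |
| A fraction $\alpha$ of class 1 comes first, class 2 catches up, then they alternate | $\alpha B+\sqrt{dB}$ |

Each entry follows by maximizing $F_1\min\{B,\sqrt{dB/F_2}\}$ along the order. The first two rows show that quadratic lag is the exact threshold for square-root regret.

## 6 Appendix

### 6.1 Proof of Lemma 1

(a) An exploratory play has $\gamma_k<A_{j,k}\,\omega/(2dL)$. By (1), the values of $\omega$ at these plays sum to at most $2dL$.

(b) If $h_{j,k}=0$, then $\mu_j<2/m_k$, and the claim follows from $W\le1$.

Otherwise, let $W_s$ be the function $W$ just before the $s$-th user $x_s$ of the first half. If $W_s(x_s)>0$, the user is explored and $W_s(x_s)$ is at most the value of $\omega$ at the arm played. So $\sum_sW_s(x_s)\le2dL$ by (1).

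Since $e^{-z}\le1-z/2$ on $[0,1]$, the process

$$\exp\sum_{s\le n}\Big(\tfrac12\int W_s\,dP_j-W_s(x_s)\Big)$$

is a supermartingale. With probability at least $1-e^{-5L}$, we therefore have $\sum_s\int W_s\,dP_j\le4dL+10L$.

The matrix $V$ only grows, so $W_{j,k}\le W_s$ for all $s$. Hence $h_{j,k}\int W_{j,k}\,dP_j\le14dL$. Finally, $\mu_j\le4h_{j,k}/m_k$.

(c) Condition on $\mathcal F_{k-1}$ and on the contexts of the block. This fixes the exploratory plays, and their noises $\eta_s$ remain independent. For a fixed feature $\varphi$, the error before clipping is

$$\varphi^\top V^{-1}\sum_s\varphi_s\eta_s-\tfrac1d\,\varphi^\top V^{-1}\theta_j .$$

The first term is $\|\varphi\|_{V^{-1}}$-sub-Gaussian. The second has absolute value at most $\|\varphi\|_{V^{-1}}$, because $V\succeq I/d$ and $\|\theta_j\|\le\sqrt d$. Clipping does not increase the error and makes it at most 2.

Thus $|\hat f_{j,k}-f|>\beta\sqrt{\omega_{j,k}}$ has probability at most $2e^{-8L}$ at each $(x,a)$. The integral in (c) has expectation at most $4Ke^{-8L}$, and Markov's inequality finishes the proof. ∎

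### 6.2 Proof of Lemma 2

In a blind layer, Lemma 1(a) gives $S_k\le\sum_jA_{j,k}\le m_k$. Assume now that the layer is not blind, and write $m=m_k$ and $\varepsilon=\varepsilon_k$. Put $\sigma_j=2m/m_{c_j}\ge4$ and $\sigma=\sum_j\sigma_j$. By (2),

$$4J\le\sigma\le\frac{2m\varepsilon^2}{C_0^2L^4}.\tag{9}$$

If block $(j,c_j)$ is nonempty, then $h_{j,k}\le\sigma_jh_{j,c_j}$. If it is empty, then $h_{j,k}\le\sigma_j$.

*Accuracy of the sample.* On class $j$, the score function is determined by $\mathcal F_{c_j-1}$ and the first half of block $(j,c_j)$. Given these, the scores of the $h=h_{j,c_j}$ users in the second half are i.i.d. with a continuous law. We claim that, with probability at least $1-e^{-5L}$, every interval $I$ satisfies

$$\Big|\sqrt{h_{j,k}\hat P_j(y\in I)}-\sqrt{h_{j,k}P_j(y\in I)}\Big|\le C\sqrt{\sigma_jL}.\tag{10}$$

This is immediate if $h=0$. Otherwise, transform the scores to uniform variables. Apply Bernstein's inequality to each interval with endpoints in $\{0,1/h,\dots,1\}$. By a union bound, all their counts $H$ satisfy $|\sqrt H-\sqrt{\mathbb EH}|\le C\sqrt L$ with the required probability. Any other interval lies between two such intervals whose expected counts differ by at most 2. Multiplying by $\sqrt{h_{j,k}/h}$ gives (10).

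*The price.* The function $s$ is a step function. Almost surely, at most one sampled user of each class changes cell at any given price, so each jump is at most $2\sigma$. At $\lambda=2$ the core is empty, so $s(2)\le\sum_{j,i}Q_{j,i}\le m$. Therefore

$$\text{either }\lambda_k=0\text{ and }s(0)\le m,\quad\text{or}\quad|s(\lambda_k)-m|\le2\sigma.\tag{11}$$

The event in the lemma is that (11) holds and (10) holds for all $j$.

*Actual spending.* Fix a cell of class $j$. Let $H_1$ and $H_2$ be its counts in the two halves of block $(j,k)$. Put

$$\hat H=h_{j,k}\hat P_j(\text{cell}),\qquad\zeta=\max_{l=1,2}\big|\sqrt{H_l}-\sqrt{\hat H}\big|.$$

A binomial variable $H$ satisfies $\mathbb E(\sqrt H-\sqrt{\mathbb EH})^2\le1$. With (10), this gives $\mathbb E_k\zeta^2\le C\sigma_jL$.

Let $q$ be the cell's contribution to $s(\lambda_k)$, and let $S$ be the number of its users who are served. For the core, $S=H_1+H_2$ and $q=2\hat H$.

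In band $i$, every gap exceeds $2^i\varepsilon$. By Lemma 1(a), at most $\min\{H_1,Q_{j,i}\}$ of its users are explored. The filling rule then gives

$$\min\{q,H_2\}-1\le S\le\max\big\{q,\min\{H_1,Q_{j,i}\}\big\}.$$

Here $\sqrt{H_2}\ge\sqrt q-\zeta$ and $\sqrt{\min\{H_1,Q_{j,i}\}}\le\sqrt q+\zeta$. So every cell satisfies

$$|S-q|\le3\zeta\sqrt q+2\zeta^2+1 .$$

Each class has at most $2L+1$ cells, and $s(\lambda_k)\le2m$. Summing and using Cauchy–Schwarz and (9), we obtain

$$\mathbb E_k|S_k-s(\lambda_k)|\le CL\sqrt{m\sigma}+CL^2\sigma\le Cm\varepsilon/C_0 .$$

For large $C_0$, this bound together with (9) and (11) proves both claims. ∎

### 6.3 Proof of Lemma 3

We use induction on $k$, noting that the events $\mathcal G_k$ are decreasing. In a blind layer, $\gamma_k=\varepsilon_k=1$ and $Y_k\ge-m_k$, so both claims hold.

Suppose layer $k$ is not blind. Then $c_j\ge1$ for all $j$. We drop the index $k$ from $m,\varepsilon,g,\lambda$ and $\gamma$.

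*Estimation error.* Let $\omega$ equal $\omega_{j,c_j}$ on class $j$. By (4) and (2), on that class

$$\omega\le\frac{2dL^2}{w_jm_{c_j}}\cdot\frac{\gamma_{c_j}}{\varepsilon_{c_j}}+W_{j,c_j}\le\frac{2\varepsilon^2}{C_0^2L^2}\sum_{c=1}^{k-1}\frac{\gamma_c}{\varepsilon_c}+W_{j,c_j}.$$

Let $\pi$ be feasible. Apply (6) to the earlier layers, and use $\varepsilon_c\ge\varepsilon$ and Lemma 1(b). This gives

$$\langle\pi,\omega\rangle\le\frac{4\varepsilon^2}{C_0^2L}\Big(\frac{2\,\mathrm{Reg}(\pi)}{\varepsilon}+18\Big)+\sum_j\frac{56dL}{m_{c_j}}\le\frac{C}{C_0^2L}\big(\varepsilon\,\mathrm{Reg}(\pi)+\varepsilon^2\big).$$

By Lemma 1(c) and Cauchy–Schwarz,

$$\langle\pi,|g-f|\rangle\le\beta\sqrt{\langle\pi,\omega\rangle}+\frac1T\le\frac12\mathrm{Reg}(\pi)+\varepsilon,\tag{12}$$

provided $C_0$ is large. Here we used $\varepsilon\ge C_0/\sqrt B$.

*A dual bound.* Put $D=\lambda+\sum_j\mu_j\int(y-\lambda)_+\,dP_j$. By (3),

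$$g+\gamma=\lambda+(y-\lambda)_++\varepsilon .\tag{13}$$

Hence every feasible $\pi$ satisfies

$$\langle\pi,g\rangle+\langle\pi,\gamma\rangle\le D+\varepsilon .\tag{14}$$

*The layer nearly attains this bound.* We bound the total gap of each kind of play.

- Exploration contributes at most $m\varepsilon$, by Lemma 1(a).
- A filling play in band $i$ has gap at most $3\cdot2^i\varepsilon$, and class $j$ makes at most $Q_{j,i}$ of them. Filling therefore contributes at most $6m\varepsilon$.
- A greedy play in the core has gap at most $2\varepsilon$. Since $\mathbb E_kS_k\le2m$, these contribute at most $4m\varepsilon$ in expectation.

Every core user is served, and $2h_{j,k}\ge\mu_jm-2$. The expected sum of $(y-\lambda)_+$ over the plays is thus at least $m(D-\lambda)-4J$, and $4J\le m\varepsilon$ by (9). Lemma 2 gives $\lambda\mathbb E_kS_k\ge\lambda m-2m\varepsilon$. Summing (13) over the plays yields

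$$\mathbb E_k\sum_{\text{plays}}g\ge m(D-14\varepsilon).$$

For $x$ in class $j$, define

$$\bar\pi(a|x)=\frac1{\mu_jm}\sum_{u\in\text{block }(j,k)}\mathbb P(u\text{ receives }a\mid x_u=x,\ \mathcal F_{k-1}).$$

This is a policy because $2h_{j,k}\le\mu_jm$. For every bounded $\mathcal F_{k-1}$-measurable function $\psi$, we have $\mathbb E_k\sum_{\text{plays}}\psi=m\langle\bar\pi,\psi\rangle$.

By Lemma 2, $\pi'=\bar\pi/(1+\varepsilon)$ is feasible. Replacing $\bar\pi$ by $\pi'$ changes $\langle\cdot,f\rangle$ and $\langle\cdot,g\rangle$ by at most $\varepsilon$. In particular, $\langle\pi',g\rangle\ge D-15\varepsilon$.

*Closing the induction.* Apply (12) and (14) to $\pi^*$, and then (12) to $\pi'$:

$$v^*\le\langle\pi^*,g\rangle+\varepsilon\le D+2\varepsilon\le\langle\pi',g\rangle+17\varepsilon\le v^*-\tfrac12\mathrm{Reg}(\pi')+18\varepsilon .$$

It follows that $\mathrm{Reg}(\pi')\le36\varepsilon$ and $D\le v^*+16\varepsilon$.

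The first inequality gives $\mathbb E_kY_k=m\langle\bar\pi,f\rangle\ge m(v^*-37\varepsilon)$. The second, with (14) and (12), gives

$$\langle\pi,\gamma\rangle\le v^*+17\varepsilon-\langle\pi,g\rangle\le\tfrac32\mathrm{Reg}(\pi)+18\varepsilon$$

for every feasible $\pi$. ∎

### 6.4 Proof of Theorem 2

The leading class will contain users of known value $1/2$. Whether they should be served will depend on how many users in the slow classes are worth more than $1/2$. We make this number impossible to learn in time.

*Choice of time and classes.* Let $t$ attain $\Psi(B_0)$. Put $u=\bar F(t)$ and $\Sigma=\sum_j1/F_j(t)$, and choose $j^*$ with $F_{j^*}(t)=u$.

The term at $T$ shows that $uB_0\ge\Psi(B_0)\ge\sqrt{B_0}$. The hypothesis implies $B_0\ge C_1^2L$. Hence

$$N_{j^*}(t)/n_{j^*}\ge u-1/B_0\ge u/2 .$$

Sort the values $F_j(t)$ as $F_{(1)}\le\dots\le F_{(J)}$. Since $\sum_{i\le J}1/i\le L$, some index $J'$ satisfies $J'/F_{(J')}\ge\Sigma/L$. Call the first $J'$ classes *slow*, and put

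$$p=J'(d-1),\qquad m=B_0/2 .$$

*Two priors.* Let $p_0$ be a large absolute constant. If $p\le p_0$, set $\ell=1$. Otherwise let $\ell$ be the least odd integer that is at least $\log_2(16p)$. In both cases $\ell\le CL$.

Let $Z=2X-\ell$, where $X\sim\mathrm{Bin}(\ell,1/2)$ is conditioned to be even or to be odd. Then $1\le|Z|\le\ell$. The identity $\sum_{i\le n}(-1)^i\binom\ell i=(-1)^n\binom{\ell-1}n$ lets us name these two laws $\nu_+$ and $\nu_-$ so that

$$\nu_\pm(Z>0)=\tfrac12\pm\eta,\qquad\eta=2^{-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{4\sqrt\ell}.$$

Let $\mathsf n$ be the standard normal density. Under the two laws, the densities of $aZ+N(0,1)$ differ by $\pm2^{1-\ell}$ times an $\ell$-th finite difference of $\mathsf n$ with step $2a$. That finite difference has $L^1$ norm at most $(2a)^\ell\|\mathsf n^{(\ell)}\|_1$. The $\ell$-th Hermite polynomial has Gaussian second moment $\ell!$, so $\|\mathsf n^{(\ell)}\|_1\le\sqrt{\ell!}$. Therefore

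$$\mathrm{TV}\le(a\sqrt\ell)^\ell .\tag{15}$$

*The instances.* All arms of a user have the same feature, and the noise is standard normal. Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis, and let every $\theta_j$ have coordinate 1 along $\mathbf e_0$. There are four kinds of users.

- Each slow class $j$ contains $d-1$ *unknown types*, with features $\mathbf e_1,\dots,\mathbf e_{d-1}$ and probability $m/(pn_j)$ each. Type $s$ has mean $1/2+\delta Z_s$, where $\delta$ is chosen below.
- Class $j^*$ contains *reference users*, with feature $\mathbf e_0/2$, mean $1/2$ and probability $\eta m/(2n_{j^*})$.
- Users with feature $\mathbf e_0$ and mean 1 have expected total number $B-m/2$.
- All other users have feature 0.

The first two kinds take probability at most $5/8$ in any class. There is room for the third kind because $\sum_jn_j\ge B+2m$. Unused coordinates of $\theta_j$ are zero.

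Under $\mathbb P_\pm$, the variables $Z_1,\dots,Z_p$ are i.i.d. with law $\nu_\pm$. The context laws are the same under both priors.

*The priors are hard to distinguish by time $t$.* The expected number of users of each unknown type by time $t$ is at most $F_{(J')}m/p\le LB_0/(d\Sigma)$. By Chernoff's bound, with probability at least $15/16$ all these counts are at most

$$n^*=CL\Big(1+\frac{B_0}{d\Sigma}\Big).$$

Set $\delta=1/(C_2\sqrt{Ln^*})$. For a large absolute constant $C_2$, we have $\delta\ell\le1/2$ and $p(\delta\sqrt{n^*\ell})^\ell\le1/16$. In particular, all means lie in $[0,1]$ and $\|\theta_j\|\le\sqrt d$.

Reveal every reward up to time $t$, including those of skipped users. Given the contexts, the sample mean of each type is sufficient for its $Z_s$. Apply (15) to each type, with $a\le\delta\sqrt{n^*}$. The two laws of all the data up to time $t$ are then within total variation $1/8$.

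*The priors require opposite decisions.* Let $E_+$ be the event that at least $B$ users have mean at least $1/2+\delta$. Let $E_-$ be the event that at most $B$ users have mean above $1/2-\delta$.

The first count has expectation $B+\eta m$ under $\mathbb P_+$. The second has expectation $B-\eta m/2$ under $\mathbb P_-$. Conditioning on $(Z_s)$ shows that each has variance at most $2B+\mathbf 1\{\ell>1\}m^2/(4p)$. By Chebyshev's inequality,

$$\mathbb P_\pm(E_\pm^c)\le\frac{128\,\ell B}{m^2}+\frac{16\,\ell}{p}\mathbf 1\{\ell>1\}\le\frac18$$

when $C_1$ and $p_0$ are large.

The hindsight value is always at least the sum of the means collected. On $E_+$, each served reference user can be exchanged for a distinct unserved user, with a gain of at least $\delta$. On $E_-$, each skipped reference user can take a distinct unit of budget that was unused or spent on a mean at most $1/2-\delta$. This also gains at least $\delta$.

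The number of reference users by time $t$ is binomial with mean at least $u\eta m/4\ge\sqrt{B_0}/(32\sqrt\ell)$. For large $C_1$, it is therefore at least $z=u\eta m/8$ with probability at least $7/8$.

Let $E$ be the event that the algorithm serves at least $z/2$ reference users by time $t$. The total variation bound gives $\mathbb P_+(E)+\mathbb P_-(E^c)\ge7/8$. The expected regrets under the two priors thus sum to at least

$$\frac{\delta z}2\Big(\mathbb P_+(E)-\frac18+\mathbb P_-(E^c)-\frac14\Big)\ge\frac{\delta z}4 .$$

Some instance therefore has regret at least

$$\frac{\delta z}8\ge\frac{uB_0}{CL^{3/2}}\min\Big\{1,\sqrt{\frac{d\Sigma}{B_0}}\Big\}=\frac{\Psi(B_0)}{CL^{3/2}} .$$

The second inequality of the theorem holds because $\Psi(b)/b$ is nonincreasing. ∎

### 6.5 Proof of Corollary 1

Removing the small classes lowers $U^*$ by at most $\sqrt{JB}$. If no class remains, we are done, since $\kappa\ge1$. Otherwise, treat their rounds as empty and apply Theorem 1 conditionally on the order.

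By Chernoff's bounds, with probability at least $1-1/T$, all $j$ and $t$ satisfy

$$\frac{n_jG_j(t)}{CL}\le N_j(t)+1\le2n_jG_j(t)+CL .$$

On this event, $F_j(t)\ge G_j(t)/(CL)$ and $\bar F(t)\le2\max_jG_j(t)+CL\sqrt{J/B}$. Hence

$$\Psi_w\le C\sqrt{L\kappa JdB}+CL\sqrt{JB}.$$

Outside this event, $\Psi_w\le B\le T$.

Finally, $b_j\le\sqrt{b_jn_j}$ and Cauchy–Schwarz give $\Gamma^2\le B\sum_j(N_j(T)-n_j)^2/n_j$. Since $\mathrm{Var}\,N_j(T)\le n_j$, we get $\mathbb E\Gamma\le\sqrt{JB}$. ∎

## 7 Conclusions

The no-drift assumption in the regret theorem of [1] can be removed. For a single unit-cost resource, the cost of an arrival order is governed by one explicit quantity, which compares the progress of the leading class with the information available on the others. LATCH attains it up to logarithms when the order is known, and within a further factor $\sqrt J$ when only the totals are known.

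Several questions remain. We have not determined whether the factor $\sqrt J$ is necessary, and we have not optimized the logarithms. Our lower bound uses general features, so it does not settle the dependence on $K$ for the stacked features of [1]. It also weakens when some class is much smaller than the budget. Orders that react to the learner and problems with several resources are not covered.
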